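\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\def\qed{\hfill$\diamondsuit$}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\x}{{\bm x}}
\newcommand{\y}{{\bm y}}
\newcommand{\g}{{\bm g}}
\newcommand{\e}{{\bm e}}
\newcommand{\uu}{{\bm u}}
\newcommand{\vv}{{\bm v}}
\newcommand{\cc}{{\bm c}}
\newcommand{\ba}{{\bm a}}
\newcommand{\bmu}{{\bm\mu}}
\newcommand{\one}{{\bf 1}}
\newcommand{\E}{{\rm E}}
\title{Asymptotics for the Max-Min $k$-means in High Dimension:\\ The Threshold $p=n^{11/12}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Zhang (2022) proved that the $k$-means started from max-min (farthest-first) centroids recovers every label of a Gaussian mixture when the squared separation exceeds $32\sigma^2\log n$. At that separation, his theorem allows only logarithmic dimension $p$. We determine how far this restriction can be relaxed. For two equally weighted clusters, the answer is $p=n^{11/12}$. Below this dimension, the method succeeds at the information-theoretic limit $8\sigma^2\log n$. Above it, the method freezes after its first assignment and is no better than guessing, unless the separation is polynomial in $n$. We obtain the limiting success probability across the transition, which is a normal distribution function of $\log p$. We also obtain the exact exponent of the squared separation needed beyond the transition, which jumps from $0$ to $11/36$. The failure above $n^{11/12}$ occurs for every fixed number of clusters. It is caused by the max-min rule: for two clusters, random initial centroids and the $k$-means++ still succeed between $n^{11/12+\epsilon}$ and $n^{1-\epsilon}$.
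\end{abstract}

\section{Introduction}

The $k$-means divides observations $\x_1,\dots,\x_n\in\mathbb R^p$ into $k$ groups by alternating two operations~\cite{lloyd}. It assigns each observation to the nearest centroid, and it replaces each centroid by the average of its group. The outcome depends on the initial centroids, which we call \emph{seeds}. Zhang~\cite{zhang} chooses each new seed as far as possible from the earlier ones. He calls a method \emph{clustering consistent} if it returns the true partition with probability tending to one. For a Gaussian mixture with covariance $\sigma^2{\bf I}$ and minimum distance $d$ between the means, his Theorem 3 gives clustering consistency of this max-min $k$-means when
\begin{equation}\label{eq:zhang}
\liminf_{n\to\infty}\frac{d^2}{32\sigma^2\log n}>1
\qquad\text{and}\qquad
\frac{p\log[d^2/(p\sigma^2)]}{\log n}\to0 .
\end{equation}

If $d^2/\sigma^2$ is of order $\log n$, the second condition forces $p=O(\log n)$. The proof needs a restriction of this kind, because it places one seed in each cluster. When $p$ is large, individual distances carry almost no information about the labels, and the seeds fall into the clusters essentially at random. The iterations may still repair such a start, and other methods recover two balanced clusters for all $p=o(n\log n)$~\cite{ndaoud}. We ask where the method itself stops working.

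The article makes three contributions. First, for two equally weighted clusters, we locate the limit at $p=n^{11/12}$ and find the success probability throughout the critical window. Second, we determine the separation that the method needs in every larger polynomial dimension. There is a whole region of parameters in which it succeeds with probability tending to $1/2$. Third, we show that the obstruction at $n^{11/12}$ is present for every fixed $k$ and every choice of weights.

The exponent has a short explanation. Given the first seed $\x_1$, one third of the variance of $\|\x_i-\x_1\|^2$ comes from $\|\x_i\|^2$. The farthest observation therefore has an unusually large norm. This pushes the bisector of the two seeds to distance $\sigma\sqrt{(\log n)/6}$ from the center of the data, so the second seed receives only about $n^{11/12}$ observations. A centroid of $m$ observations favors its own members by about $\sigma^2p/m$ in squared distance. Once $p$ is much larger than $m$, nothing enters or leaves the small group. The harder half of the proof shows that this is the only obstruction.

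Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:main} treats two clusters, Section~\ref{sec:ext} treats general $k$, and Section~\ref{sec:disc} discusses the scope of the results. The proofs are in the Appendix.

\section{Related Work}\label{sec:related}

The max-min rule goes back to Gonzalez~\cite{gonzalez}. Dasgupta and Schulman~\cite{ds} used it within a variant of EM, in the regime where distances within clusters are smaller than distances between clusters. In high dimension, that regime requires $d^2/\sigma^2$ to be at least of order $\sqrt p$. The guarantee in~\cite{zhang} rests on the same comparison of distances, as does the easy case $\delta>\gamma/2$ of our Theorem~\ref{thm:phase}.

In 2009, Chaudhuri, Dasgupta and Vattani~\cite{cdv} showed that $2$-means amplifies a small correlation with the signal. Their variant uses fresh data in each round and keeps the separating hyperplane through the origin, which removes the offset responsible for our threshold. In 2016, Lu and Zhou~\cite{luzhou} proved convergence of the ordinary iteration from a sufficiently accurate start. Our Lemma~\ref{lem:local} is a short version of their argument. Ndaoud~\cite{ndaoud} showed that the best possible method recovers two symmetric clusters at the threshold
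\begin{equation}\label{eq:it}
d^2=4\sigma^2\Big(1+\sqrt{1+2p/(n\log n)}\Big)\log n,
\end{equation}
and Chen and Yang~\cite{chenyang} treated more clusters.

The closest negative results are those of Silva-S\'anchez and Lederman~\cite{silva} and Lederman et al.~\cite{lederman}. They showed that the influence of an observation on its own centroid can stop the iteration. In~\cite{lederman}, essentially every partition is a fixed point when the noise is high and $p\gtrsim n^3$. We use the same mechanism, but the max-min rule triggers it with $p$ far below $n$. The fact that points far from the center are rarely nearest neighbors is known from the study of hubness~\cite{hubs}. Our positive result uses the Gaussian conditioning technique of Bolthausen~\cite{bolthausen} and Bayati and Montanari~\cite{bm}. To our knowledge, the dimension threshold of the max-min $k$-means has not been determined before.

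\section{Main Result}\label{sec:main}

\subsection{The Model and the Method}

The observations are independent draws from $\sum_{r=1}^k\pi_r{\cal N}(\bmu_r,\sigma^2{\bf I}_p)$. The number $k$ and the weights $\pi_r$ are fixed. All other parameters may depend on $n$. The true partition $\mathscr C_{k,T}$ groups the observations by component. The \emph{max-min $k$-means}, which is Algorithm 1 of~\cite{zhang}, proceeds as follows.
\begin{enumerate}
\item Take a uniformly random observation as the first seed.
\item Until there are $k$ seeds, add the observation whose distance to the nearest existing seed is largest.
\item With the seeds as initial centroids, alternate assignment and averaging until the partition stops changing. Return this partition $\widehat{\mathscr C}_k$.
\end{enumerate}
The clustering error rate, ${\rm CER}$, is the fraction of mislabeled observations under the best matching of labels. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $Q=1-\Phi$. Throughout, $\epsilon>0$ is fixed, and ``whp'' means with probability tending to one. This section uses two conditions.
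\begin{itemize}
\item[(a)] $k=2$ and $\pi_1=\pi_2=1/2$.
\item[(b)] $\liminf_{n\to\infty}d^2/(8\sigma^2\log n)>1$.
\end{itemize}
By~\eqref{eq:it}, the constant $8$ in (b) cannot be lowered for any method.

\subsection{The Dimension Threshold}

\begin{thm}\label{thm:main}
Assume (a) and (b). Let $p=p_n$ be any sequence of positive integers, and put
\[
\omega_n=\frac{\frac{11}{12}\log n-\log p}{\sqrt{\frac5{72}\log n}} .
\]
(i) If $\omega_n\to\infty$, the max-min $k$-means is clustering consistent, and whp it stops after $O(\log n/\log\log n)$ iterations.

\noindent(ii) If $d^2/\sigma^2\le n^{11/48-\epsilon}$, then
\[
\Pr(\widehat{\mathscr C}_2=\mathscr C_{2,T})=\Phi(\omega_n)+o(1).
\]
Moreover, $\Pr({\rm CER}>t)=1-\Phi(\omega_n)+o(1)$ for every fixed $t\in(0,1/2)$.
\end{thm}

Thus, in this model, the second condition in~\eqref{eq:zhang} can be replaced by $p\le n^{11/12-\epsilon}$. It cannot be replaced by $p\le n^{11/12}$, even if $32$ is replaced by an arbitrary power of $\log n$. At $p=\lfloor n^{11/12}\rfloor$, the method is then perfect half of the time and no better than guessing otherwise.

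The comparisons in~\cite{zhang}, made in dimensions five and six, favor max-min seeds over uniformly random seeds and over the $k$-means++~\cite{av}. Above the threshold, the order is reversed.

\begin{cor}\label{cor:reverse}
Assume (a), (b), $d^2/\sigma^2\le n^{1/5}$ and $n^{11/12+\epsilon}\le p\le n^{1-\epsilon}$. Then the max-min $k$-means has ${\rm CER}\stackrel P\to1/2$. The same iteration is clustering consistent when its seeds are two uniformly random observations or are chosen by the $k$-means++.
\end{cor}

\subsection{The Separation Needed Above the Threshold}

For $\gamma>11/12$, define
\[
\delta_-(\gamma)=\min\Big\{\frac{3\gamma}4-\frac{11}{24},\ \frac\gamma2\Big\},
\qquad
\delta_+(\gamma)=\min\Big\{\gamma-\frac{11}{18},\ \frac\gamma2\Big\}.
\]
We have $\delta_-<\delta_+$ for $\gamma<11/6$, and $\delta_-=\delta_+=\gamma/2$ otherwise.

\begin{thm}\label{thm:phase}
Assume (a), $p=n^{\gamma+o(1)}$ and $d^2/\sigma^2=n^{\delta+o(1)}$, where $\gamma>11/12$ and $\delta>0$. Then
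\[
\lim_{n\to\infty}\Pr(\widehat{\mathscr C}_2=\mathscr C_{2,T})=
\begin{cases}
0,&\delta<\delta_-(\gamma),\\
1/2,&\delta_-(\gamma)<\delta<\delta_+(\gamma),\\
1,&\delta>\delta_+(\gamma).
\end{cases}
\]
In the middle case, whp the method succeeds if and only if its seeds lie in different clusters.
\end{thm}

As $\gamma$ crosses $11/12$, the value of $d^2/\sigma^2$ needed for clustering consistency therefore jumps from $8\log n$ to about $n^{11/36}$. The limit~\eqref{eq:it} does not change there.

\subsection{The Role of the First Assignment}

The theorems follow from three lemmas. From now on, we scale and translate so that $\sigma=1$ and $\sum_r\pi_r\bmu_r={\bm0}$. We write $L=\log n$ and denote positive constants by $c$ and $C$. Under (a),
\[
\x_i=z_i\theta\e+\g_i,\qquad \theta=d/2,\quad\|\e\|=1,\quad z_i=\pm1,\quad\g_i\sim{\cal N}({\bm0},{\bf I}).
\]
Let $s_i=\ip\e{\x_i}$. By symmetry, we take $\x_1$ as the first seed. Let $\x_J$ be the second, and let $D=\|\x_J-\x_1\|$. The first assignment cuts the data along the hyperplane $\ip{\uu_0}\x=\tau_0$, where
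\[
\uu_0=(\x_J-\x_1)/D,\qquad\tau_0=(\|\x_J\|^2-\|\x_1\|^2)/(2D).
\]
Let $\alpha_0=|\ip{\uu_0}\e|$ and $\eta_0=\theta\alpha_0$. Let $P_0$ be the smaller of the mixture probabilities of the two sides. The first lemma describes this cut.

\begin{lem}\label{lem:seed}
Assume (a) and (b).

\noindent(i) Whp $|s_J-s_1|\ge1/L$, $\alpha_0\ge L^{-2}p^{-1/2}$ and $P_0\ge n^{-2/3}$.

\noindent(ii) If $p\ge L^{10}$, then $\log P_0\ge-L/12-O_P(\sqrt L)$, and whp $\max(\eta_0,\tau_0)\ge1$.

\noindent(iii) If also $\theta^2\le\sqrt p/L$, then $\tau_0-\sqrt{L/6}$ converges in distribution to ${\cal N}(0,5/12)$, and $\Pr(z_J=z_1)\to1/2$.
\end{lem}

The second lemma shows that groups much smaller than $p$ are frozen. We state it for general $k$. Let $F$ be the span of the differences of the seeds, let $\Pi_F$ be the orthogonal projection onto $F$, and let $\eta=\max_r\|\Pi_F\bmu_r\|$. Under (a), $\eta=\eta_0$. Let $B_r$ index the non-seed observations first assigned to the $r$th seed, and let $m_r=|B_r|$.

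\begin{lem}\label{lem:freeze}
Suppose that $\Theta^2:=L+\max_r\|\bmu_r\|^2\le\sqrt p/L$. Then whp $\eta\le C\Theta^2/\sqrt p$ and the following implication holds. If
\[
\min_rm_r\ge n^{1/4}\qquad\text{and}\qquad p/\max_{r\ge2}m_r\ge L^2+L\Theta^2\eta,
\]
then no non-seed observation changes its label after the first assignment.
\end{lem}

The third lemma gives the converse, up to a logarithmic factor.

\begin{lem}\label{lem:conv}
Assume (a), (b) and $p\le n^{1-\epsilon}$. Let the seeds be chosen by the max-min rule or uniformly at random. Whp the following implication holds. If
\begin{equation}\label{eq:start}
nP_0\ge pL^{20},\qquad\alpha_0\ge L^{-2}p^{-1/2},\qquad\text{and either }\eta_0\ge L^{-7}\text{ or }|\tau_0|\ge1/L,
\end{equation}
then the iteration stops at $\mathscr C_{2,T}$ after $O(L/\log L)$ steps.
\end{lem}

The difficulty in Lemma~\ref{lem:conv} is that the initial signal can be of order $p^{-1/2}$. When $p\gg\sqrt n$, this is far below the uniform sampling error $\sqrt{p/n}$. We show that, while the signal is small, the hyperplane moves toward the center much faster than it turns. The successive groups are then nested. Together with Gaussian conditioning, this identifies each group with a halfspace cut of an independent and identically distributed (iid) sample in dimension at most $L^2$, where the sampling error is small enough.

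\section{Extension}\label{sec:ext}

With more than two clusters, each later seed must be far from several earlier ones. We show that its norm is then, to first order, at least as extreme as that of the second seed. Hence every group except the first is small. Let $d_{\max}$ be the largest distance between two means.

\begin{thm}\label{thm:k}
Fix any $k\ge2$ and any weights. If
\[
p\ge n^{11/12+\epsilon}\qquad\text{and}\qquad
d_{\max}^2/\sigma^2\le n^{-\epsilon}\min\{p^{3/4}n^{-11/24},\ p^{1/2}\},
\]
then whp the max-min $k$-means places all but at most $n^{11/12+o(1)}$ observations in a single cluster. In particular, ${\rm CER}\stackrel P\to1-\max_r\pi_r$.
\end{thm}

By Theorems~\ref{thm:main} and~\ref{thm:phase}, the exponents in both conditions are sharp for two equally weighted clusters.

\section{Discussion}\label{sec:disc}

In~\cite{zhang}, the success of the max-min rule is explained by its placing the seeds in distinct clusters. In polynomial dimension and at logarithmic separation, this event has probability tending to $1/2$ under (a), and it is neither necessary nor sufficient. What decides the outcome is whether the smaller initial group has many more or many fewer than $p$ members. The preference for extreme observations, which lets the rule find outliers in low dimension, is what makes this group small.

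Our positive results concern two equally weighted spherical clusters. For $k\ge3$ we prove only the obstruction, and the method may fail earlier. Theorem~\ref{thm:phase} does not cover the boundary curves $\delta=\delta_\pm(\gamma)$. All statements concern the batch iteration of~\cite{zhang}. Hartigan's update corrects for the influence of an observation on its own centroid~\cite{lederman}, and Lemma~\ref{lem:freeze} does not apply to it. Finally, the results are asymptotic. The critical window has multiplicative width $e^{O(\sqrt{\log n})}$, so the transition is gradual at moderate sample sizes.

\appendix
\section{Proofs}

Write $\x_i=\bmu(i)+\g_i$, where $\bmu(i)$ is the mean of the component of $\x_i$. We use without further comment that whp, for all $i\ne j$ and all $r$,
\begin{equation}\label{eq:std}
\big|\|\g_i\|^2-p\big|+|\ip{\g_i}{\g_j}|\le C(\sqrt{pL}+L),\qquad|\ip{\g_i}{\bmu_r}|\le\sqrt{2L}\,\|\bmu_r\|.
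\end{equation}
We also use three published facts.
\begin{itemize}
\item[(F1)] The function $h=\varphi/Q$ is convex and satisfies $0<h'<1$~\cite{sampford}. Also $h'(0)=2/\pi$.
\item[(F2)] Let $X\sim\chi^2_q$ with $q$ large, and let $A\sim{\cal N}(0,1)$ be its normal quantile transform. Then $|X-q-\sqrt{2q}A|\le C\{1+(X-q)^2/q\}$ whenever $|X-q|\le cq$. This is the Koml\'os--Major--Tusn\'ady quantile inequality; see~\cite{mason}.
\item[(F3)] Suppose that a class of sets picks out at most $N$ subsets of any $2n$ points, and let $\Lambda=\log(nN)$. With probability $1-O(1/n)$, the empirical measure $P_n$ of $n$ iid draws from $P$ satisfies $|P_n(A)-P(A)|\le C\{\sqrt{P(A)\Lambda/n}+\Lambda/n\}$ for all $A$ in the class~\cite[Theorem 5.1]{bbl}.
\end{itemize}

\subsection{The seeds and the frozen regime}

Fix $j\le k$. Let $\Pr^*$ be the law under which the first $j$ seeds and their labels have their actual distribution, while the other $n-j$ labeled observations are iid from the mixture and independent of the seeds. We take $j=k$ unless stated otherwise. For uniformly random seeds, $\Pr^*=\Pr$.

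\begin{lem}\label{lem:dec}
For max-min seeds, any event that holds whp under $\Pr^*$ holds whp under $\Pr$.
\end{lem}

{\bf Proof.} Given the first $j$ seeds, the other observations are iid from the mixture, conditioned on the set of points that would not have been preferred to any of the seeds $2,\dots,j$. Let $\varpi_j$ be the mixture probability of this set, with $\varpi_1=1$. By the probability integral transform, $\varpi_j/\varpi_{j-1}$ is distributed as the maximum of $n-j+1$ independent uniform variables. Hence $\varpi_j^{-n}=O_P(1)$. The claim follows from $\Pr(A)\le\Pr(\varpi_j^{-n}>K)+K\Pr^*(A)$, valid for every event $A$ and every $K>0$. \qed

\medskip
{\bf Proof of Lemma~\ref{lem:seed}.} (i) Condition on the other observations and on the part of $\x_i$ orthogonal to $\e$. The event $\{J=i\}$ then has the form $\{|s_i-s_1|>t\}$. It is negatively correlated with $\{|s_i-s_1|<1/L\}$, which has conditional probability at most $1/L$. Summing over $i$ gives $\Pr(|s_J-s_1|<1/L)\le1/L$. The bound on $\alpha_0=|s_J-s_1|/D$ follows from $D\le|s_J-s_1|+C\sqrt{pL}$.

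By (b) and~\eqref{eq:std}, $\|\g_i\pm2\theta\e\|\ge\|\g_i\|$ for all $i$. With ${\bm\Delta}=\bmu(J)-\bmu(1)$, we have
\[
\tau_0-\ip{\uu_0}{\bmu(J)}=\frac{\|\g_J\|^2-\|\g_1-{\bm\Delta}\|^2}{2D},\qquad
\ip{\uu_0}{\bmu(1)}-\tau_0=\frac{\|\g_1\|^2-\|\g_J+{\bm\Delta}\|^2}{2D}.
\]
Therefore
\begin{equation}\label{eq:K}
P_0\ge Q(K)/2,\qquad K=\big|\|\g_J\|^2-\|\g_1\|^2\big|/(2D).
\end{equation}
Gaussian concentration of the norm gives $|\|\g_J\|-\|\g_1\||\le(1+o_P(1))\sqrt{2L}$. Let $I$ maximize $\|\g_i\|$ over $i\ge2$, and let $\vv=\x_I-\bmu(1)$. Then $\vv$ is independent of $\g_1$, $\|\vv\|\ge\|\g_I\|\ge\|\g_J\|$, and $\|\g_I\|\stackrel P\to\infty$. Hence
\[
D^2\ge\|\vv-\g_1\|^2=\|\vv\|^2+\|\g_1\|^2+O_P(\|\vv\|)\ge(1-o_P(1))(\|\g_J\|+\|\g_1\|)^2/2.
\]
So $K\le(1+o_P(1))\sqrt L$, and $P_0\ge n^{-1/2-o_P(1)}$.

(ii) Condition on $\x_1$ and all labels, and put $\vv_z=z\theta\e-\x_1$. For $i\ge2$ with $z_i=z$, let $W_i=\ip{\g_i}{\vv_z}/\|\vv_z\|$. Let $A_i$ be the normal quantile transform of $\|\g_i\|^2-W_i^2\sim\chi^2_{p-1}$. Define
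\[
\varrho_z=(1+2\|\vv_z\|^2/p)^{-1/2},\quad
U_i=\varrho_zA_i+\sqrt{1-\varrho_z^2}\,W_i,\quad
V_i=\sqrt{1-\varrho_z^2}\,A_i-\varrho_zW_i.
\]
The $U_i$ and $V_i$ are independent standard normal variables, independent of $\x_1$ and the labels. By (F2), uniformly in $i$, we have $\|\g_i\|^2=p+\sqrt{2p}A_i+O(L)$ and
\begin{equation}\label{eq:dist}
\|\x_i-\x_1\|^2=p+\|\vv_z\|^2+\sqrt{2p+4\|\vv_z\|^2}\;U_i+O(L).
\end{equation}
Within each cluster, and also overall, the largest $U_i$ equals $\sqrt{2L}+o_P(1)$. It exceeds the second largest by at least $L^{-3/4}$ whp, since $\sqrt{2L}$ times this gap has an exponential limit. Thus whp $J$ maximizes $U_i$ within its own cluster, and $V_J=O_P(1)$. The variable $A_1=(\|\g_1\|^2-p)/\sqrt{2p}$ is asymptotically standard normal, and
\begin{equation}\label{eq:norm}
\|\g_J\|^2-\|\g_1\|^2=\sqrt{2p}\,\Big\{\varrho_{z_J}\sqrt{2L}+\sqrt{1-\varrho_{z_J}^2}\,V_J-A_1+o_P(1)\Big\}.
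\end{equation}
Since $\|\vv_z\|\ge\|\g_1\|$, we have $\varrho_z\le3^{-1/2}+O_P(p^{-1/2})$. Also $D^2\ge2p-C\sqrt{pL}$. Hence $K\le\sqrt{L/6}+O_P(1)$, and~\eqref{eq:K} gives the bound on $P_0$.

Now suppose that $\eta_0\le1$. If $z_J\ne z_1$, then whp $|s_J-s_1|\ge\theta/2$, because $\ip\e{\g_1}=O_P(1)$. In that case $\theta^2\le2D$, so $\theta^2\le C\sqrt p$. Whether or not $z_J=z_1$, it follows that $\|\vv_{z_J}\|^2=p+O(\sqrt{pL})$ and $D^2=2p+O(\sqrt{pL})$. In both cases, $\|\x_J\|^2-\|\x_1\|^2$ differs from~\eqref{eq:norm} by $2\theta\ip\e{z_J\g_J-z_1\g_1}=O(\theta|s_J-s_1|)$. Therefore, on $\{\eta_0\le1\}$,
\begin{equation}\label{eq:tau}
\tau_0=\sqrt{L/6}+\tfrac12\big(\sqrt{2/3}\,V_J-A_1\big)+O(\eta_0)+o_P(1).
\end{equation}
This exceeds $1$ whp.

(iii) Here $\eta_0\le C\theta^2/\sqrt p\to0$, and~\eqref{eq:dist} equals $p+\|\g_1\|^2+\sqrt{6p}\,U_i+O(\theta^2)$ for both clusters. As $\theta^2=o(\sqrt pL^{-3/4})$, whp $J$ is the overall maximizer of $U_i$. That index is independent of $\x_1$, the labels and the $V_i$. Both claims follow, with limiting variance $(2/3+1)/4=5/12$ in~\eqref{eq:tau}. \qed

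\medskip
{\bf Proof of Lemma~\ref{lem:freeze}.} By~\eqref{eq:std}, the seeds have Gram matrix $p{\bf I}+O(\sqrt{pL})$, and their inner products with the means are $O(\Theta^2)$. Hence $\eta\le C\Theta^2/\sqrt p\le C/L$.

We derive the next estimates under $\Pr^*$, given the seeds, and transfer them by Lemma~\ref{lem:dec}. The index $i$ ranges over non-seeds, and a bar with subscript $r$ denotes an average over $B_r$. Let $E$ be the span of $F$ and the means, and let $\y_i=\x_i-\Pi_E\x_i$. Since $\dim E\le2k$, whp $\|\Pi_E\g_i\|\le C\sqrt L$ for all $i$. The sets $B_r$ depend only on the vectors $\Pi_F\x_i$, so they are independent of the $\y_i$. Given $\y_i$ and $B_r$, the sum $\sum_{l\in B_r\setminus\{i\}}\ip{\y_i}{\y_l}$ is centered normal with variance at most $m_r\|\y_i\|^2$. Thus whp, for all $i$ and all nonempty $B_r$,
\begin{equation}\label{eq:self}
\ip{\y_i}{\bar\y_r}=\one\{i\in B_r\}\,p/m_r+O(\sqrt{pL/m_r}).
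\end{equation}
This estimate and the bound on $\Pi_E\g_i$ use only $p\ge L$, and not the size of the means.

Write $\Pi_E\x_i=\Pi_F\x_i+{\bm\nu}_i$. Whp $\|\Pi_F\x_i\|\le C\sqrt L$ and $\|{\bm\nu}_i\|\le C\Theta$ for all $i$. Given projections $\Pi_F\x_i$ of this size, Bayes' formula assigns probability $\pi_r\{1+O(\eta\sqrt L)\}$ to component $r$. As $\sum_r\pi_r\bmu_r={\bm0}$, the ${\bm\nu}_i$ are conditionally independent, with means of norm $O(\Theta\eta\sqrt L)$ and second moments $O(\Theta^2)$. Chebyshev's inequality gives $\|\bar{\bm\nu}_r\|\le C\Theta\sqrt L(\eta+m_r^{-1/2})$ whp. Using $\Theta^2\le\sqrt p$, we obtain
\[
\ip{\x_i}{\bar\x_r}=\one\{i\in B_r\}\,p/m_r+O\big(L+\Theta^2\eta\sqrt L+\sqrt{pL/m_r}\big).
\]

Fix $r\ne r'$ and let $M=p/m_r+p/m_{r'}$. One of $r,r'$ is at least $2$, so $M\ge L^2+L\Theta^2\eta$. The error term above is then $o(M)$ for both $r$ and $r'$. Averaging over $i\in B_r$ gives $\|\bar\x_r\|^2=p/m_r+o(M)$. Let $\cc_r$ be the centroid of $B_r$ together with an arbitrary subset of the seeds. By~\eqref{eq:std}, replacing $\bar\x_r$ by $\cc_r$ changes these two estimates by $O(M/m_r+\sqrt{pL}/m_r)=o(M)$. The same holds for $r'$. Hence, for $i\in B_r$,
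\[
\|\x_i-\cc_{r'}\|^2-\|\x_i-\cc_r\|^2=\frac p{m_{r'}}-\frac p{m_r}+\frac{2p}{m_r}+o(M)=(1+o(1))M>0.
\]
This holds however the seeds are assigned, so it holds at every iteration by induction. \qed

\subsection{The convergent regime}

We assume (a) and (b) in this subsection and write $P(H)$ for the mixture probability of $H$. Jensen's inequality, applied to $\exp(t\ip{\bm w}\g)$, gives
\begin{equation}\label{eq:jensen}
\|\E(\g\mid\x\in H)\|^2\le2\log\{1/P(H)\}.
\end{equation}

\begin{lem}\label{lem:vc}
Consider $n$ iid observations from the mixture in $\mathbb R^q$. Whp the following holds for every halfspace $H$ with $\rho:=L\sqrt{q/\{nP(H)\}}\le1/L$. The number of observations in $H$ is $nP(H)\{1+O(\rho)\}$. The averages of $z_i$ and $\g_i$ over these observations differ from $\E(z\mid\x\in H)$ and $\E(\g\mid\x\in H)$ by $O(\rho)$ and $O(\rho\sqrt L)$, respectively. In particular, the centroid has error $O(\rho\theta)$ along $\e$ and $O(\rho\sqrt L)$ orthogonally to $\e$.
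\end{lem}

{\bf Proof.} Apply (F3) to intersections of at most two halfspaces in $(z,\g)$, for which $\Lambda\le CqL$. For such subsets of $\{\x\in H\}$, the error is $O(P(H)\rho/\sqrt L)$. This handles the count and the labels.

For a unit vector ${\bm w}$, truncate $\ip{\bm w}\g$ at $\pm2\sqrt L$. Integrating over its level sets shows that the empirical mean of the truncated variable times $\one\{\x\in H\}$ has error $O(P(H)\rho)$. By (F3), at most $CqL$ observations have $|\ip{\bm w}{\g_i}|>2\sqrt L$. Gaussian concentration and a union bound show that whp
\[
\Big\|\sum_{i\in I}\g_i\Big\|\le\sqrt{|I|}\,\big(\sqrt q+2\sqrt{|I|L}\big)\quad\text{for all }I\subset\{1,\dots,n\}.
\]
Truncation therefore changes the empirical mean by $O(qL^{3/2}/n)=O(P(H)\rho)$. It changes the expectation by $O(n^{-2})$. All these bounds are uniform in ${\bm w}$. Divide by the empirical probability of $H$ and use~\eqref{eq:jensen}. \qed

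\begin{lem}\label{lem:local}
Suppose that $p/n=o(\theta^2)$, and let $\epsilon_n\to0$. Whp one iteration maps every partition with $w\le\epsilon_nn$ mislabeled observations to a partition with at most $Cw(1+p/n)^2/\theta^4$ mislabeled observations.
\end{lem}

{\bf Proof.} Let ${\bf G}$ have rows $\g_i$. Whp $\|{\bf G}\|^2\le C(n+p)$, and the true clusters $C_\pm$ have sizes $n/2+o(n)$. Conditioning on $\g_i$ shows that whp
\[
\max_i|({\bf GG}^\top\one_{C_\pm})_i|\le C\{p+L+\sqrt{n(p+L)L}\}=o(n\theta^2).
\]
Let $(S,S^c)$ be a partition for which ${\bm f}=\one_S-\one_{C_+}$ has $\|{\bm f}\|^2=w$. Its centroids satisfy $\cc_\pm=\pm\theta\e+o(\theta)$ and
\[
\cc_+-\cc_-=(2+o(1))\theta\e+\frac{{\bf G}^\top(\one_{C_+}+{\bm f})}{|S|}-\frac{{\bf G}^\top(\one_{C_-}-{\bm f})}{|S^c|}.
\]
Consequently,
\[
z_i\Big\langle\x_i-\frac{\cc_++\cc_-}2,\ \cc_+-\cc_-\Big\rangle\ge2\theta^2-2\theta\sqrt{2L}-o(\theta^2)-\frac5n|({\bf GG}^\top{\bm f})_i|.
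\]
By (b), observation $i$ is mislabeled next only if $|({\bf GG}^\top{\bm f})_i|\ge cn\theta^2$. There are at most $\|{\bf G}\|^4w/(cn\theta^2)^2$ such indices. \qed

\medskip
Number the assignments $t=0,1,\dots$, repeating the last one after the algorithm stops. Assignment $t$ separates a halfspace $H_t=\{\x:\ip{\uu_t}\x>\tau_t\}$ from its complement. Here $\|\uu_t\|=1$, and we choose the side so that $\tau_t\ge0$. Let $S_t$ index the non-seed observations in $H_t$.

\begin{lem}\label{lem:reduce}
Let $T\le L$. Under $\Pr^*$, given the seeds and using auxiliary randomness, one can construct the following objects in $\mathbb R^q$ for some deterministic $q\le L^2$:
\begin{itemize}
\item an iid mixture sample $\tilde\x_i=z_i\theta\tilde\e+\tilde\g_i$, indexed by the non-seeds, with $\ip{\tilde\e}{\tilde\x_i}=s_i$;
\item random vectors $\tilde\uu_t$ such that $(\tilde\e,\tilde\uu_0,\dots,\tilde\uu_T)$ and $(\e,\uu_0,\dots,\uu_T)$ have the same Gram matrix.
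\end{itemize}
The vectors $R_t$ with entries $R_t(i)=\ip{\uu_t}{\x_i}-\ip{\tilde\uu_t}{\tilde\x_i}$ satisfy $R_0=0$ and, whp, $\max_{t\le T}\|R_t\|\le L\sqrt p$. Moreover, $R_t$ lies in the span of $\one,\one_{S_0},\dots,\one_{S_{t-1}}$ whenever these vectors are linearly independent.
\end{lem}

{\bf Proof.} If $p\le L^2$, take $\tilde\x_i=\x_i$ and $\tilde\uu_t=\uu_t$. Otherwise, let $E$ be a three-dimensional subspace containing $\e$ and both seeds. Condition on the labels and on all $\Pi_E\x_i$, which determine $S_0$. The projections of the non-seeds onto $E^\perp$ are the rows of a standard Gaussian matrix ${\bf Y}$.

We reveal ${\bf Y}$ in stages $j=0,\dots,T$. Let ${\bm f}_0,{\bm f}_1,\dots$ be the Gram--Schmidt orthonormalization of $\one,\one_{S_0},\one_{S_1},\dots$. In case of linear dependence, choose a new orthogonal unit vector by a fixed rule. At stage $j$, reveal ${\bf Y}^\top{\bm f}_j$. Write its component orthogonal to $\vv_0,\dots,\vv_{j-1}$ as $\ell_j\vv_j$, with $\|\vv_j\|=1$. Then reveal ${\bf Y}\vv_j$. The centroids that define $H_j$ are now known and lie in $E\oplus{\rm span}(\vv_0,\dots,\vv_j)$. So $S_j$ is known, and the next stage is well defined.

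Let $\Pi_j$ be the projection onto ${\rm span}({\bm f}_0,\dots,{\bm f}_j)$. By rotational invariance and induction, the block of ${\bf Y}$ orthogonal to all directions revealed so far is conditionally standard Gaussian. Each stage exposes one row of this block and then one column of what remains. Hence $\ell_j^2\sim\chi^2_{p-3-j}$, and $({\bf I}-\Pi_j){\bf Y}\vv_j$ is conditionally standard normal on the range of ${\bf I}-\Pi_j$. With independent standard normal vectors ${\bm w}'_j$, put
\[
{\bm w}_j=({\bf I}-\Pi_j){\bf Y}\vv_j+\Pi_j{\bm w}'_j.
\]
The ${\bm w}_j$ are iid standard normal vectors, independent of the labels and the $\Pi_E\x_i$. Since ${\bf Y}^\top{\bm f}_l$ is orthogonal to $\vv_j$ for $l<j$,
\[
{\bf Y}\vv_j-{\bm w}_j=\ell_j{\bm f}_j-\Pi_j{\bm w}'_j.
\]
This vector lies in the range of $\Pi_j$, and whp it has norm at most $3\sqrt p$ for all $j\le T$. Set
\[
\tilde\x_i=(\Pi_E\x_i,w_{0i},\dots,w_{Ti}),\qquad
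\tilde\uu_t=(\Pi_E\uu_t,\ip{\uu_t}{\vv_0},\dots,\ip{\uu_t}{\vv_T}).
\]
Then $R_t=\sum_{j\le t}\ip{\uu_t}{\vv_j}({\bf Y}\vv_j-{\bm w}_j)$, which has norm at most $3\sqrt{(T+1)p}\le L\sqrt p$. Finally, $R_0=0$ because $\uu_0\in E$. \qed

\medskip
{\bf Proof of Lemma~\ref{lem:conv}.} Put
\[
T=\lceil2L/\log L\rceil,\qquad\kappa=\epsilon/12,\qquad P_*=(p/n)^{1/3}.
\]
We work on the event where~\eqref{eq:std} and Lemmas~\ref{lem:local} and~\ref{lem:reduce} hold, $\max_i\|\tilde\g_i\|\le CL$, and Lemma~\ref{lem:vc} holds for both $(\x_i)$ and $(\tilde\x_i)$. By Lemma~\ref{lem:dec}, this event occurs whp. The rest of the proof is deterministic.

\emph{Step 1: the population update.} Consider $H=\{\ip\uu\x>\tau\}$ with $\tau\ge0$ and $P=P(H)\in[p/n,1/2]$. Choose the sign of $\e$ so that $\alpha=\ip\uu\e\ge0$, and in this proof write $\eta=\theta\alpha$. The population centroids of $H$ and its complement are $\ba$ and $-\ba P/(1-P)$, where
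\[
\ba=\theta b\,\e+\lambda\uu,\qquad b=\frac{Q(\tau-\eta)-Q(\tau+\eta)}{2P},\qquad\lambda=\frac{\varphi(\tau-\eta)+\varphi(\tau+\eta)}{2P}.
\]
Convexity of $h$ gives $b=\tanh(\frac12\int_{\tau-\eta}^{\tau+\eta}h)\ge\tanh\{\eta h(\tau)\}$. The number $\lambda$ is the hazard rate at $\tau$ of a density proportional to $\varphi(t)\cosh(\eta t)$, so $\lambda\le h(\tau)$. By~\eqref{eq:jensen}, $\lambda^2\le2\log(1/P)\le\theta^2$. These facts and $h(\tau)\ge h(0)$ give
\begin{equation}\label{eq:pop}
b\ge c\min\{1,\eta(1+\lambda)\},\qquad\lambda\eta\le C\theta^2b,\qquad c\le\max(\theta b,\lambda)\le\|\ba\|\le\theta b+\lambda\le2\theta.
\end{equation}
For the constant lower bound, note that $\lambda\ge h(-1)$ if $\eta\le1$, and $b\ge c$ otherwise.

Call the update from $H$ \emph{$\zeta$-accurate} if both sample centroids differ from the population centroids by $O(\zeta\theta b)$ along $\e$ and by $O(\zeta)$ orthogonally to $\e$. Suppose this holds with $\zeta=o(1)$. Orient the next hyperplane toward the sample centroid of $H$, and mark its parameters by primes. Then
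\begin{equation}\label{eq:update}
\uu'=\frac\ba{\|\ba\|}+O(\zeta),\quad
\alpha'=(1+O(\zeta))\frac{\theta b+\lambda\alpha}{\|\ba\|},\quad
\tau'=\|\ba\|\Big\{\frac{1-2P}{2(1-P)}+O(\zeta)\Big\}.
\end{equation}
By~\eqref{eq:pop}, $\theta b/\lambda\ge c\min(1,\theta^2\alpha)$. Hence
\begin{equation}\label{eq:grow}
\alpha'\ge c\min(1,\theta^2\alpha).
\end{equation}
Using $\|\ba\|^2=\theta^2b^2+2b\lambda\eta+\lambda^2$, $b\le1$ and $\lambda\eta\le C\theta^2b$, we also get
\begin{equation}\label{eq:margin}
2\|\ba\|(\eta'-|\tau'|)\ge(1-o(1))\theta^2b-(1+o(1))\lambda^2.
\end{equation}
In particular, $|\tau'|-\eta'\le(1+o(1))\lambda/2$. Since $\lambda^2\le2\log(n/p)$, both sides of the next hyperplane have probability at least
\begin{equation}\label{eq:mass}
Q(|\tau'|-\eta')/2\ge(p/n)^{1/4+o(1)}\ge P_*.
\end{equation}

\emph{Step 2: accuracy suffices.} Let $\zeta_0=L^{-4}$, and let $\zeta_t=n^{-\kappa}$ for $t\ge1$. We claim that the update from $H_t$ is $\zeta_t$-accurate for every $t\le T$, with constants independent of $t$.

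Granting this, \eqref{eq:start}, \eqref{eq:grow} and $\theta^2\ge2L$ give $\alpha_T\ge c$, so $b_T=1-o(1)$. By~\eqref{eq:mass}, $\lambda_T^2\le2L/3\le\theta^2/3$. Then~\eqref{eq:margin} gives $\eta_{T+1}-\tau_{T+1}\ge\theta/7$. By Lemma~\ref{lem:vc}, assignment $T+1$ mislabels $o(n)$ observations. Lemma~\ref{lem:local} divides their number by at least $L$ in each later iteration, and the conclusion follows.

\emph{Step 3: the easy cases of the claim.} For $t=0$, Lemma~\ref{lem:vc} applies in dimension $p$ with $\rho\le L^{-9}$, which bounds the error orthogonal to $\e$. Since $R_0=0$, the set $S_0$ is also a halfspace cut of $(\tilde\x_i)$. For that sample, $\rho\le CL^{-8}p^{-1/2}\le CL^{-6}b_0$, which bounds the error along $\e$. Here and below, the two seeds change the $\e$-coordinate of a centroid by $O(\theta/(nP_t))$, which is negligible.

Let $t\ge1$, and assume the claim for all earlier updates. Then $P_j\ge P_*$ for $1\le j\le t$, and $b_t\ge c\min(1,\eta_t)\ge cL^{-2}p^{-1/2}$. Lemma~\ref{lem:vc} applies in dimension $p$ with $\rho\le L(p/n)^{1/3}\le n^{-3\kappa}$. This bounds the error orthogonal to $\e$. If $\eta_t\ge n^{-\kappa}$, it bounds the error along $\e$ as well.

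\emph{Step 4: drift of the hyperplane.} It remains to treat $\eta_t<n^{-\kappa}$. By~\eqref{eq:grow}, $\eta_j<n^{-\kappa}$ for all $j\le t$. Hence $\tau_j\le C\sqrt L$ for $j\le t$, and $\tau_0\ge1/L$ by~\eqref{eq:start}. For $j<t$, \eqref{eq:update} gives $\theta b_j/\|\ba_j\|\le2\alpha_{j+1}\le n^{-\kappa}$. Replacing $\eta_j$ by $0$ changes $P_j$ and $\lambda_j$ by factors $1+O(\sqrt Ln^{-\kappa})$. So~\eqref{eq:update} becomes
\[
\uu_{j+1}=\uu_j+O(\zeta_j),\qquad\tau_{j+1}=\psi(\tau_j)+O(L\zeta_j),\qquad\psi(\tau)=\frac{h(\tau)-h(-\tau)}2.
\]
By (F1), $0.3\tau\le\psi(\tau)\le0.82\tau$ for $\tau\ge0$. Since $4^{-T}/L=n^{-o(1)}$, induction shows that no change of orientation occurs and that
\begin{equation}\label{eq:drift}
\tau_j/4\le\tau_{j+1}\le0.9\,\tau_j,\qquad\tau_j-\tau_{j+1}\ge n^{-o(1)}\qquad(j<t).
\end{equation}
The bounds on $\|\tilde\g_i\|$ and $\eta_j$ also give
\begin{equation}\label{eq:turn}
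\max_i|\ip{\tilde\uu_{j+1}-\tilde\uu_j}{\tilde\x_i}|=O(L\zeta_j)\qquad(j<t).
\end{equation}
By Lemma~\ref{lem:vc}, $|S_j|=nQ(\tau_j)\{1+O(L\zeta_j)\}$ for $j\le t$. Moreover, $Q(\tau_j)/Q(\tau_{j+1})\le e^{-c\tau_j}$ for $j<t$. It follows that
\begin{equation}\label{eq:shell}
|S_0|\ge pL^{20}/2,\qquad|S_{j+1}|-|S_j|\ge n^{1-o(1)}P_*,\qquad|S_j^c|\ge n/3\qquad(j<t).
\end{equation}

\emph{Step 5: the groups are nested.} We show by induction on $j=1,\dots,t$ that
\begin{equation}\label{eq:nested}
S_{j-1}\subset S_j=\{i:\ip{\tilde\uu_j}{\tilde\x_i}>\tilde\tau_j\}\quad\text{for some }\tilde\tau_j\text{ with }|\tilde\tau_j-\tau_j|\le n^{-3\kappa}.
\end{equation}
Suppose that $S_0\subset\dots\subset S_{j-1}$. By~\eqref{eq:shell}, the vectors $\one,\one_{S_0},\dots,\one_{S_{j-1}}$ are linearly independent. By Lemma~\ref{lem:reduce}, $R_{j-1}$ and $R_j$ are constant on each of the sets
\[
S_0,\quad S_1\setminus S_0,\quad\dots,\quad S_{j-1}\setminus S_{j-2},\quad S_{j-1}^c.
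\]
Their Euclidean norms are at most $L\sqrt p$. By~\eqref{eq:shell}, their entries are therefore bounded in absolute value by $2L^{-9}$ on $S_0$, and by $n^{o(1)}(p/n)^{1/3}\le n^{-3\kappa}$ elsewhere.

Let $\tilde\tau_j$ be $\tau_j$ minus the value of $R_j$ on $S_{j-1}^c$. The description of $S_j$ in~\eqref{eq:nested} is then exact for $i\notin S_{j-1}$. For the other indices, \eqref{eq:drift} and~\eqref{eq:turn} give
\[
\ip{\tilde\uu_j}{\tilde\x_i}\ge
\begin{cases}
\tau_0-O(L^{-3})\ge\tau_j+1/(20L),&i\in S_0,\\
\tau_{j-1}-O(Ln^{-\kappa})\ge\tau_j+n^{-o(1)},&i\in S_{j-1}\setminus S_0.
\end{cases}
\]
In each case, the margin exceeds both $|R_j(i)|$ and $|\tilde\tau_j-\tau_j|$. So $i\in S_j$ and $\ip{\tilde\uu_j}{\tilde\x_i}>\tilde\tau_j$. This proves~\eqref{eq:nested}.

Now apply Lemma~\ref{lem:vc} to $(\tilde\x_i)$ and the two sides of the cut~\eqref{eq:nested} with $j=t$. Here
\[
\rho\le CL^2/\sqrt{nP_*}\le CL^2p^{-1/2}n^{-4\kappa}\le n^{-2\kappa}b_t.
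\]
The population $\e$-coordinates of the centroids depend only on $(\alpha_t,\tau)$ and not on the dimension. Their logarithmic derivatives in $\tau$ are $O(\sqrt L)$. Replacing $\tilde\tau_t$ by $\tau_t$ thus changes them by $O(\sqrt Ln^{-3\kappa}(\theta b_t+\lambda_t\alpha_t))$, which is $O(n^{-2\kappa}\theta b_t)$ by~\eqref{eq:pop}. The update from $H_t$ is therefore $n^{-\kappa}$-accurate, and the claim is proved. \qed

\subsection{The theorems}

{\bf Proof of Theorem~\ref{thm:main}.} We pass to subsequences when distinguishing cases.

(i) We check~\eqref{eq:start}. If $p\le L^{10}$, all three conditions follow from Lemma~\ref{lem:seed}(i). If $p>L^{10}$, they follow from parts (i) and (ii) of that lemma, because
\[
\log(nP_0/p)\ge\omega_n\sqrt{5L/72}-O_P(\sqrt L).
\]
Lemma~\ref{lem:conv} gives the conclusion.

(ii) By (i), we may assume that $\omega_n\to\omega\in[-\infty,\infty)$. Then $p\ge n^{11/12-o(1)}$, so $L\theta^4/\sqrt p\to0$, and Lemmas~\ref{lem:seed}(iii) and~\ref{lem:freeze} apply. Write $\tau_0=\sqrt{L/6}+\sqrt{5/12}\,Z_n$, where $Z_n$ is asymptotically standard normal. Since $\eta_0\le C\theta^2/\sqrt p$, we have $P_0=(1+o_P(1))Q(\tau_0)$. Therefore
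\[
\log(nP_0/p)=\sqrt{5L/72}\,\{\omega_n-Z_n+o_P(1)\}.
\]
With probability $\Phi(\omega)+o(1)$, we have $nP_0\ge pL^{20}$. This case matters only for finite $\omega$, when $p=n^{11/12+o(1)}$. Lemmas~\ref{lem:seed} and~\ref{lem:conv} then give exact recovery.

With probability $1-\Phi(\omega)+o(1)$, we have $nP_0\le pL^{-20}$. Binomial concentration and Lemma~\ref{lem:dec} give $m_2=(1+o_P(1))nP_0=n^{11/12+o_P(1)}$. Also $L\Theta^2\eta_0\to0$. By Lemma~\ref{lem:freeze}, the output then has a cluster of size $n-o(n)$, so ${\rm CER}=1/2+o_P(1)$. \qed

\medskip
{\bf Proof of Corollary~\ref{cor:reverse}.} The first claim follows from Theorem~\ref{thm:main}(ii). For uniformly random seeds, $\eta_0\stackrel P\to0$, $\tau_0$ converges in distribution to ${\cal N}(0,1/2)$, and $|s_J-s_1|\ge1/L$ whp. So~\eqref{eq:start} holds whp, and Lemma~\ref{lem:conv} applies. The $k$-means++ draws its second seed with probability proportional to the squared distance from the first. By~\eqref{eq:std}, all squared distances between distinct observations are $2p(1+o(1))$. Given the data, its seeds are thus within $o(1)$ of uniform in total variation. \qed

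\medskip
{\bf Proof of Theorem~\ref{thm:phase}.} Suppose first that $\delta>\gamma/2$. By~\eqref{eq:std}, uniformly in $i$ and $j$,
\[
\ip{\x_i}{\x_j}=z_iz_j\theta^2+p\,\one\{i=j\}+o(\theta^2).
\]
All distances within clusters are then smaller than all distances between clusters, so the first assignment is exact. For each observation, the squared distance to the other centroid exceeds that to its own by $4\theta^2+p/|C_+|+p/|C_-|+o(\theta^2)>0$. The algorithm stops there.

Now let $\delta\le\gamma/2$. Then $D=(1+o(1))\sqrt{2p}$. If $z_J\ne z_1$, then $|s_J-s_1|=(2+o(1))\theta$. Otherwise $1/L\le|s_J-s_1|\le C\sqrt L$. Hence whp
\[
\eta_0=n^{\beta+o(1)},\qquad\beta=\begin{cases}\delta-\gamma/2,&z_J\ne z_1,\\(\delta-\gamma)/2,&z_J=z_1.\end{cases}
\]
We compare $\delta+\beta$ with $\gamma-11/12$.

Suppose that $\delta+\beta<\gamma-11/12$ and $\delta<\gamma/2$. As in the proof of Theorem~\ref{thm:main}, Lemma~\ref{lem:seed}(iii) gives $m_2=n^{11/12+o_P(1)}$. Lemma~\ref{lem:freeze} then shows that the method fails.

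Suppose that $\delta+\beta>\gamma-11/12$. Since $\delta\le\gamma+2\beta$, we have $-11/36<\beta\le0$. Also $nP_0\ge n^{11/12-o_P(1)}$ by Lemma~\ref{lem:seed}(ii). Let $\cc_1,\cc_2$ be the centroids after the first assignment, and let $\bar s_r=\ip\e{\cc_r}$. Under $\Pr^*$, apply Lemma~\ref{lem:vc} in the plane spanned by $\e$ and $\uu_0$. There $\rho\le n^{-11/24+o(1)}=o(\min(1,\eta_0))$. The first inequality of~\eqref{eq:pop}, whose proof needs no lower bound on $P$, then gives
\[
\min(m_1,m_2)\ge n^{11/12-o(1)},\qquad|\bar s_2-\bar s_1|\ge c\,\theta\min(1,\eta_0).
\]
By~\eqref{eq:self}, the bound on $\Pi_E\g_i$ preceding it, and~\eqref{eq:std} for the seeds, every non-seed satisfies
\[
\|\x_i-\cc_1\|^2-\|\x_i-\cc_2\|^2=(\bar s_2-\bar s_1)(2s_i-\bar s_1-\bar s_2)+O\Big(L+\frac p{\min(m_1,m_2)}\Big).
\]
Here $s_i=\theta(z_i+o(1))$. The average of all the $s_i$ is $o(\theta)$ and lies between $\bar s_1$ and $\bar s_2$, so $|\bar s_1+\bar s_2|\le(1+o(1))\theta$. The main term therefore has the sign of $z_i(\bar s_2-\bar s_1)$. Its size is at least $n^{\delta+\beta-o(1)}$, which dominates the error. Thus the second assignment mislabels at most the two seeds. Since $p/n=o(\theta^2)$, Lemma~\ref{lem:local} gives exact recovery.

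Finally, the inequality $\delta+\beta>\gamma-11/12$ reads $\delta>3\gamma/4-11/24$ when $z_J\ne z_1$, and $\delta>\gamma-11/18$ when $z_J=z_1$. For $\delta<\gamma/2$, each of these two events has probability tending to $1/2$ by Lemma~\ref{lem:seed}(iii). The three cases follow. \qed

\medskip
{\bf Proof of Theorem~\ref{thm:k}.} We have $\Theta^2\le L+d_{\max}^2\le\sqrt p/L$. Denote the seeds by $\tilde\cc_1,\dots,\tilde\cc_k$, and put
\[
a(\x)=\frac{\|\x\|^2-p}{2\sqrt{pL}},\qquad w_l(\x)=-\frac{\ip\x{\tilde\cc_l}}{\sqrt{2pL}},\qquad a_l=a(\tilde\cc_l).
\]
Then $a_1=o_P(1)$, and
\[
\|\x-\tilde\cc_l\|^2=2p+2\sqrt{pL}\,\{a(\x)+a_l+\sqrt2\,w_l(\x)\}.
\]

Fix $j\ge2$, and use Lemma~\ref{lem:dec} with the first $j-1$ seeds. The vectors $\tilde\cc_l/\sqrt p$, $l<j$, are within $o(1)$ of an orthonormal basis of their span. The means contribute $O(\Theta^2/\sqrt{pL})=o(1)$ to $a$ and $w_l$. Apply (F2) to the squared norm of the noise orthogonal to this span. It follows that the points $(a,w_1,\dots,w_{j-1})(\x_i)$ of the remaining observations are uniformly within $o(1)$ of $(2L)^{-1/2}$ times an iid standard normal sample in $\mathbb R^j$. Such a set converges in probability to the closed unit ball in Hausdorff distance. Indeed, its largest norm tends to $1$, and any fixed neighborhood of an interior point contains at least $n^c$ points in expectation.

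The $j$th seed therefore maximizes, up to $o_P(1)$, the concave function $a+\min_{l<j}(a_l+\sqrt2w_l)$ over the unit ball. Every supergradient of this function has the form $(1,\sqrt2{\bm t})$ for a probability vector ${\bm t}$. A maximizer is the unit vector in the direction of one of its supergradients, so its first coordinate is
\[
(1+2\|{\bm t}\|^2)^{-1/2}\ge1/\sqrt3.
\]
By induction on $j$ and compactness over $a_l\in[-2,2]$, we get $1/\sqrt3-o_P(1)\le a_j\le1+o_P(1)$ for every $j\ge2$.

Now use Lemma~\ref{lem:dec} with all $k$ seeds. A non-seed is first assigned to the index minimizing $a_l+\sqrt2w_l$. Assignment to $r\ge2$ requires $w_1-w_r\ge1/\sqrt6-o(1)$, which has probability $n^{-1/12+o(1)}$. Assignment to any given $r$ is guaranteed by $w_r\le-0.8$ and $w_l\ge0$ for $l\ne r$, which has probability $n^{-0.64+o(1)}$. Hence whp $\min_rm_r\ge n^{1/4}$ and $\max_{r\ge2}m_r\le n^{11/12+o(1)}$. Finally,
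\[
L^2+L\Theta^2\eta\le L^2+CL\Theta^4/\sqrt p\le pn^{-11/12-\epsilon/2}
\]
for large $n$. Lemma~\ref{lem:freeze} applies and proves the theorem. \qed

\begin{thebibliography}{99}\small
\bibitem{av} D. Arthur and S. Vassilvitskii (2007). $k$-means++: The advantages of careful seeding. \emph{Proceedings of SODA}, 1027--1035.
\bibitem{bm} M. Bayati and A. Montanari (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Transactions on Information Theory} 57, 764--785.
\bibitem{bolthausen} E. Bolthausen (2014). An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Communications in Mathematical Physics} 325, 333--366.
\bibitem{bbl} S. Boucheron, O. Bousquet and G. Lugosi (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics} 9, 323--375.
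\bibitem{cdv} K. Chaudhuri, S. Dasgupta and A. Vattani (2009). Learning mixtures of Gaussians using the $k$-means algorithm. arXiv:0912.0086.
\bibitem{chenyang} X. Chen and Y. Yang (2021). Cutoff for exact recovery of Gaussian mixture models. \emph{IEEE Transactions on Information Theory} 67. arXiv:2001.01194.
\bibitem{ds} S. Dasgupta and L. Schulman (2000). A two-round variant of EM for Gaussian mixtures. \emph{Proceedings of UAI}. arXiv:1301.3850.
\bibitem{gonzalez} T. F. Gonzalez (1985). Clustering to minimize the maximum intercluster distance. \emph{Theoretical Computer Science} 38, 293--306.
\bibitem{lederman} R. R. Lederman, D. Silva-S\'anchez, Z. Chen, G. Mordant, A. Balanov and T. Bendory (2026). The catastrophic failure of the $k$-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936.
\bibitem{lloyd} S. Lloyd (1982). Least squares quantization in PCM. \emph{IEEE Transactions on Information Theory} 28, 129--137.
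\bibitem{luzhou} Y. Lu and H. H. Zhou (2016). Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099.
\bibitem{mason} D. M. Mason and H. H. Zhou (2012). Quantile coupling inequalities and their applications. \emph{Probability Surveys} 9, 439--479.
\bibitem{ndaoud} M. Ndaoud (2022). Sharp optimal recovery in the two component Gaussian mixture model. \emph{Annals of Statistics} 50. arXiv:1812.08078.
\bibitem{hubs} M. Radovanovi\'c, A. Nanopoulos and M. Ivanovi\'c (2010). Hubs in space: popular nearest neighbors in high-dimensional data. \emph{Journal of Machine Learning Research} 11, 2487--2531.
\bibitem{sampford} M. R. Sampford (1953). Some inequalities on Mill's ratio and related functions. \emph{Annals of Mathematical Statistics} 24, 130--132.
\bibitem{silva} D. Silva-S\'anchez and R. R. Lederman (2025). An observation on Lloyd's $k$-means algorithm in high dimensions. arXiv:2506.14952.
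\bibitem{zhang} T. Zhang (2022). Asymptotics for the $k$-means. arXiv:2211.10015.
\end{thebibliography}

\end{document}
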